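# Bayesian Semi-supervised Imputation: Limits of Debiasing through the Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest Bayesian approach to semi-supervised (SS) mean estimation fits a regression posterior to the labeled data and averages it over the unlabeled covariates. This imputation approach is biased under familiar priors, and recent methods replace it by sample splitting and summary likelihoods. We ask whether a better prior could do the same work. We consider a binary outcome, completely random labeling, and a categorical covariate with infinitely many possible levels, at most $M=n^\beta$ of which are informative. The prior is arbitrary, except that it is mildly nondegenerate and does not use the covariate distribution. We require the posterior mean of the target to have uniformly sub-Gaussian error at the root-$n$ scale, up to a subpolynomial factor, for sample sizes between $n$ and $4n$. For $1/2<\beta<1$, every such prior is polynomially suboptimal for prediction, and the exponent $1/2$ is sharp. For $4/5<\beta<1$, every such prior also does no better than the supervised mean at some distributions where a third of the variance is removable. A cross-fitted plug-in estimator has neither defect. A second theorem needs no tail requirement. For locally symmetric priors that give mass $e^{-O(M)}$ to rough regression functions, the worst-case bias and posterior error are at least of order $M/n$.

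**Keywords:** Robustness and efficiency; Bayesian semi-parametric inference; Plug-in property; Sample splitting; Exchangeability; Impossibility theorems.

## 1 Introduction and overview of contributions

In an SS problem, a moderate number of labeled pairs $(X,Y)$ comes with many unlabeled values of $X$. To estimate $\theta_0:=\mathbb E(Y)$, a Bayesian would ordinarily put a prior on $m_0(x):=\mathbb E(Y\mid X=x)$, update it with the labeled data, and integrate against the covariate distribution. Sert, Chakrabortty and Bhattacharya (2025) call this the *imputation approach*. They explain why it inherits the errors of the regression posterior, and they show numerically that it fails under ridge and sparse priors. Their alternative, Bayesian debiased modeling and inference (BDMI), splits the sample, models summary statistics on each fold, and averages draws across folds. Its output is not the posterior of a single model for the data.

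This leaves a basic question. *Did those priors fail, or does the imputation approach fail?* One might hope that an intercept, a hyperprior, or some more ingenious construction would restore robustness and efficiency. Tailoring the prior is a central strategy in Bayesian semi-parametrics (Castillo and Rousseau, 2015; Ray and van der Vaart, 2020). Posterior corrections (Breunig, Liu and Yu, 2025; Yiu et al., 2025) and new proof methods (Rosa, 2026) have widened the range of positive results. Sufficient conditions and counterexamples for particular priors, however, cannot show what the best prior achieves.

We prove that the approach itself has a limit. Our setting is binary regression on a categorical covariate, where the likelihood is always correctly specified. The prior does not depend on the covariate distribution. We call an estimator *robust* if its error has sub-Gaussian tails at scale $n^{-1/2+o(1)}$, uniformly over the model and over sample sizes from $n$ to $4n$. The sample mean is robust, as is every cross-fitted estimator with predictions in $[0,1]$ and a fixed number of folds.

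Our main result, Theorem 4.1, covers all mildly nondegenerate priors on an infinite set of levels. Suppose that $M=n^\beta$ levels are informative, with $\beta<1$.

1. If $\beta>1/2$, a robust posterior mean is polynomially suboptimal for prediction. If $\beta\le1/2$, a standard hierarchical prior is robust and predicts at the rate $M/n$, up to a logarithm.
2. If $\beta>4/5$, a robust posterior mean has normalized risk at least $1/4-o(1)$ at some distributions whose efficiency bound tends to $1/6$. The value $1/4$ is the risk of ignoring the unlabeled data.

Theorem 4.2 removes the tail requirement and uses a single sample size. It also allows the levels to be known in advance, at the price of a symmetry condition and a prior mass condition.

The closest precedent is the example of Robins and Ritov (1997), developed by Ritov et al. (2014); see also Linero (2021) and Ritov (2025). There, labels are selected with rough probabilities, and every estimator that ignores those probabilities fails. Here the selection probability is constant. Bickel and Ritov (2003) and Ritov et al. (2014, Section 4) show that no rate-optimal estimator can be plugged into all bounded linear functionals at the root-$n$ rate. Here there is one target, and a successful plug-in estimator exists. That estimator can even be taken to fit the regression from the labeled-data likelihood alone. What cannot be arranged is that it be a posterior mean.

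Dimension $\sqrt n$ also appears in analyses of least squares adjustment (Zhang, Brown and Cai, 2019; Lei and Ding, 2021). It is known that cross-fitting avoids such restrictions (Chernozhukov et al., 2018; Zhang and Bradic, 2022; Lee and Kim, 2026). Our contribution is the lower bound over priors.

Section 2 gives the setup and the benchmarks. Section 3 introduces the main device, Section 4 states the theorems, and Section 5 discusses their scope. All proofs are in the Supplement.

## 2 The problem setup and key preliminary ideas

Let $Y\in\{0,1\}$ and $X\in\mathbb N$. A distribution $P$ consists of the covariate law $\mu$ and the regression function $m_0$. The labeled data $D$ are $k$ i.i.d. draws from $P$. We take $\mu$ to be known, which corresponds to an infinite unlabeled sample. Remark 4.1 covers finite unlabeled samples.

Let $\mathcal P_M$ be the class of distributions for which, outside some set of at most $M$ *informative* levels, $m_0$ is constant and $\mu(x)\le e^{-n}$. The other, *residual*, levels may have a large total mass but are essentially never repeated. They play the role of a nonatomic component. Our lower bounds apply a fortiori to any larger class.

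### 2.1 Preliminaries: Notation, the imputation posterior and robustness

Let $\Pi$ be a prior on $m\in[0,1]^{\mathbb N}$, used with the Bernoulli likelihood. The imputation posterior is the posterior law of $\theta:=\int m\,d\mu$. Write
$$
\widehat m_D(x):=\int m(x)\,d\Pi(m\mid D),\qquad
\widehat\theta_{\rm imp}:=\int\widehat m_D\,d\mu,\qquad
R(k,P):=\mathbb E_P\int(\widehat m_D-m_0)^2\,d\mu .
$$
The posterior may be defined arbitrarily at data of marginal likelihood zero. The supervised mean has risk $\mathrm{Var}(Y)/k$. The SS efficiency bound is $\sigma^2(P)/k$, where $\sigma^2(P):=\int m_0(1-m_0)\,d\mu$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

For $V\ge1$, an estimator $\widehat\theta$ is **$V$-robust** on a class $\mathcal P$ if
$$
\max_{n\le k\le4n}\ \sup_{P\in\mathcal P}\ \mathbb E_P\exp\{k(\widehat\theta-\theta_0)^2/V\}\le2. \tag{1}
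$$
By Hoeffding's inequality, the supervised mean is $C$-robust on all distributions.

**Assumption 2.1** (The prior). The prior may depend on $n$ and $M$, but not on $P$, on the data, or on $k\in[n,4n]$. For each $n$,
$$
\limsup_{x\to\infty}\int m(x)\{1-m(x)\}\,d\Pi(m)>0 .
$$

**Remark 2.1.** The last condition excludes only priors under which the chance that two labels at the same level disagree tends to zero along the levels. The limit superior may be arbitrarily small as a function of $n$. No density, independence, symmetry or prior mass condition is imposed.

### 2.2 A motivating benchmark: One prior, with and without sample splitting

Consider the hierarchical prior
$$
\alpha\sim\mathrm{Uniform}(0,1),\qquad m(x)\mid\alpha\ \overset{\rm i.i.d.}\sim\ \mathrm{Beta}(\alpha,1-\alpha). \tag{2}
$$
To use it with cross-fitting, split $D$ into two folds whose sizes $k_1,k_2$ differ by at most one. Let $\widehat m_{-j}$ be the posterior mean computed without fold $j$. Let $\widehat b_j$ be the average of $Y-\widehat m_{-j}(X)$ over fold $j$. Put
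$$
\widehat m_{\rm CF}:=\sum_{j=1}^2\frac{k_j}{k}(\widehat m_{-j}+\widehat b_j),\qquad
\widehat\theta_{\rm CF}:=\int\widehat m_{\rm CF}\,d\mu .
$$
For equal folds, this is the point estimator of the hierarchical variant of BDMI.

**Proposition 2.1.** *Let $n$ be large, $1\le M\le n$, $n\le k\le4n$, $P\in\mathcal P_M$, and $\delta_n:=M\log n/n$. Under the prior (2), both $\widehat m_D$ and $\widehat m_{\rm CF}$ have prediction risk at most $C\delta_n$. Moreover:*

*(i) $\widehat\theta_{\rm imp}$ is $C(1+n\delta_n^2)$-robust on $\mathcal P_M$, and its root mean squared error is at most $\sigma(P)/\sqrt k+C\delta_n$.*

*(ii) $\widehat\theta_{\rm CF}$ is $C$-robust on all distributions, and its root mean squared error is at most $\{\sigma(P)+C\sqrt{\delta_n}\}/\sqrt k$.*

Thus imputation attains the efficiency bound when $M\log n=o(\sqrt n)$, and cross-fitting attains it when $M\log n=o(n)$. The fit $\widehat m_{\rm CF}$ does not use $\mu$. Averaging it over all splits preserves these bounds, by convexity, and makes it a function of the likelihood.

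## 3 Posterior continuation: Letting the prior generate part of the sample

Suppose we draw $m$ from the posterior and use it to generate more labels. The same $m$ is then a posterior draw for the enlarged data set. We design this continuation so that the enlarged data are nearly an i.i.d. sample from a *different* population. Robustness at both populations then constrains the same posterior.

### 3.1 Reduction to a hierarchical prior

The *pooled model* has covariate space $\{0,1,\dots,M\}$. Its prior is specified by a law $W$ on the probability measures on $[0,1]$:
$$
G\sim W,\qquad m(0)=\int u\,G(du),\qquad m(1),\dots,m(M)\mid G\ \overset{\rm i.i.d.}\sim\ G. \tag{3}
$$
Level $0$ represents all the residual levels.

**Lemma 3.1.** *Fix $n$, $M$ and a prior $\Pi$ satisfying Assumption 2.1. There is a prior of the form (3), giving every data set positive marginal likelihood, with the following property. For every distribution $P$ on $\{0,\dots,M\}\times\{0,1\}$, there is a sequence $P_r\in\mathcal P_M$ with the same $\theta_0$ and $\sigma^2$ such that, for each $k\le4n$, the law of*
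$$
\Big(\widehat\theta_{\rm imp}-\theta_0,\ \int(\widehat m_D-m_0)^2d\mu\Big)
$$
*under $(\Pi,P_r)$ converges weakly to its law in the pooled model at $P$.*

These quantities are bounded. Hence robustness passes from $\Pi$ to the pooled model, and risk lower bounds pass back.

### 3.2 The continuation experiment

For an intensity $\Lambda$ on $\{0,\dots,M\}\times\{0,1\}$, let $\mathrm{Poi}(\Lambda)$ be the law of independent Poisson counts with means $\Lambda(x,y)$. Given its size, such a data set is an i.i.d. sample from $\Lambda/|\Lambda|$, where $|\Lambda|$ is the total mass. Define
$$
e(\Lambda,D):=\sum_{x,y}\Lambda(x,y)\{y-\widehat m_D(x)\}.
$$
This equals $|\Lambda|(\theta_0-\widehat\theta_{\rm imp})$ for the population $\Lambda/|\Lambda|$.

Fix constants $\rho,\zeta$, and define $\kappa,s$, by
$$
0<\rho<\tfrac15,\qquad \tfrac{1+\rho}2<\zeta<1-2\rho,\qquad \kappa:=n^\rho,\qquad s:=\lceil n^\zeta\rceil. \tag{4}
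$$
For $1\le x\le M_0$, draw independently a fair bit $y_x$ and a number $\lambda_x$ with density $1/\{\lambda\log(n\kappa)\}$ on $[1/n,\kappa]$. Here $M_0$ is any integer with
$$
s\le M_0\le M\le n,\qquad M_0\,\mathbb E\lambda_1\le2n/3. \tag{5}
$$
For $|t|\le1/100$, put $w_y:=1+t(2y-1)$ and
$$
\Lambda_t(0,y):=\tfrac23nw_y,\qquad \Lambda_t(x,y):=w_y\lambda_x\mathbf 1\{y=y_x\}\quad(1\le x\le M_0).
$$
The remaining intensities are zero. The initial sample is $D_0\sim\mathrm{Poi}(\Lambda_t)$. Let $D_0^{-x}$ denote $D_0$ with the observations at level $x$ removed.

**Proposition 3.1.** *Consider priors of the form (3) that give every data set positive marginal likelihood. Suppose $\widehat\theta_{\rm imp}$ is $n^{o(1)}$-robust on all distributions in the pooled model. Under (4)–(5),*
$$
\mathbb E\big\{|\widehat m_{D_0}(x)-\widehat m_{D_0^{-x}}(x)|\ \big|\ \lambda_x,y_x\big\}\to0,
$$
*uniformly in $t$, in $1\le x\le M_0$, and in $(\lambda_x,y_x)$.*

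So a robust posterior must essentially ignore $n^\rho$ unanimous labels at a level.

The proof uses the following experiment. Let $S:=\{1\le x\le s:y_x=1\}$, and let $a_x$ be the number of ones at $x$ in $D_0$. Set $T:=n/(100s)$ and $q:=1-1/T$.

1. Draw $(G,m)$ from the posterior given $D_0$.
2. Independently at each $x\in S$ with $a_x\ge1$, generate $\mathrm{Bernoulli}\{m(x)\}$ labels at the times of a unit-rate Poisson process. Mark each new one independently with probability $1/T$.
3. Stop at the third mark or at time $n/\log^2n$, whichever comes first. Let $\tau_x$ be the stopping time and $J_x\le3$ the number of marks. If $a_x=0$, set $\tau_x=J_x=0$.

Let $D_1$ be $D_0$ together with the new labels. Define an intensity $\Lambda^*$ that agrees with $\Lambda_t$ off $S$ and satisfies
$$
\Lambda^*(x,1):=a_x+J_x+q\,m(x)\tau_x,\qquad \Lambda^*(x,0):=\{1-m(x)\}\tau_x\qquad(x\in S). \tag{6}
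$$
The random count $a_x$ has now become part of the population. Comparing $e(\Lambda^*,D_1)$ with $e(\Lambda_t,D_0)$ therefore measures how strongly the posterior responds to that count.

## 4 Theoretical limits of the imputation approach

**Theorem 4.1** (Main result). *Fix $\beta\in(1/2,1)$ and let $M=\lceil n^\beta\rceil$. Let $\Pi_n$ be any priors satisfying Assumption 2.1 for which $\widehat\theta_{\rm imp}$ is $n^{o(1)}$-robust on $\mathcal P_M$.*

*(a) The prediction risk satisfies*
$$
\max_{n\le k\le4n}\ \sup_{P\in\mathcal P_M}R(k,P)\ \ge\ \frac Mn\; n^{\min\{2\beta-1,\ 1/5,\ 1-\beta\}-o(1)}.
$$

*(b) If $\beta>4/5$, there are $k_n\in[n,4n]$ and $P_n\in\mathcal P_M$ such that*
$$
\sigma^2(P_n)\to\tfrac16,\qquad \mathrm{Var}_{P_n}(Y)\to\tfrac14,\qquad
\liminf_{n\to\infty}\ k_n\,\mathbb E_{P_n}(\widehat\theta_{\rm imp}-\theta_0)^2\ge\tfrac14 .
$$

Table 1 combines this theorem with Proposition 2.1. The constant $1/4$ in (b) is sharp. If $m$ is a constant function with a uniform prior, the estimator is $(1+\sum_iY_i)/(k+2)$, which is robust and attains $1/4$.

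**Table 1.** What a robust estimator can achieve uniformly on $\mathcal P_M$, for $M=n^\beta$.

| Range of $\beta$ | Imputation: prediction risk $n^{o(1)}M/n$ | Imputation: efficiency bound | Cross-fitting: both |
|---|---|---|---|
| $(0,1/2)$ | Yes | Yes | Yes |
| $(1/2,4/5]$ | No | Not determined | Yes |
| $(4/5,1)$ | No | No | Yes |

**Remark 4.1** (Finite unlabeled samples). With $N$ unlabeled observations, the imputation estimator averages $\widehat m_D$ over them. Its conditional mean given $D$ is $\widehat\theta_{\rm imp}$. By Jensen's inequality, its robustness implies that of $\widehat\theta_{\rm imp}$, and its risk is at least as large. Theorem 4.1 therefore holds for every $N$.

**Remark 4.2** (Proof techniques and their sources). Lemma 3.1 combines the theorems of Ramsey and Ryll-Nardzewski, and it needs the infinite set of levels. The stopping rule is a randomized form of inverse sampling (Haldane, 1945). Ritov et al. (2014, Section 6) also use stopping times against Bayes procedures. In our argument they are only a proof device, and all conclusions concern i.i.d. samples. The change of measure follows Russo and Zou (2020) and Xu and Raginsky (2017). Averaging over $\lambda_x$ resembles the fingerprinting lemma of Bun, Steinke and Ullman (2017). Part (b) ends with the van Trees argument (Gill and Levit, 1995).

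### 4.1 A variant without tail conditions

We now allow any covariate space, including a known finite one, and fix the sample size at $n$. Choose $4M$ distinct points $x_{jl}$, with $j\le M$ and $l\le4$, and write $m_{jl}:=m(x_{jl})$.

**Assumption 4.1.** The prior does not depend on $P$ or on the data, and it satisfies the following conditions.

(i) For each $j$, the joint law of the $4M$ values is unchanged by exchanging $m_{j1}$ with $m_{j2}$. It is also unchanged by exchanging $(m_{j1},m_{j2})$ with $(m_{j3},m_{j4})$.

(ii) For constants $\gamma\in(0,1]$ and $K\ge0$, $\ \Pi\{\sum_j|m_{j1}-m_{j2}|\ge\gamma M\}\ge e^{-KM}$.

**Theorem 4.2.** *There is $c=c(K,\gamma)>0$ such that, under Assumption 4.1 and for $1\le M\le cn$,*
$$
\sup_P|\mathbb E_P\widehat\theta_{\rm imp}-\theta_0|\ge\frac{cM}n,
\qquad
\sup_P\mathbb E_P\,\Pi\Big(|\theta-\theta_0|\ge\frac{cM}n\ \Big|\ D\Big)\ge c .
$$
*The suprema are over distributions with covariates supported on the $4M$ points. In particular, if $K$ and $\gamma$ are fixed and $M/\sqrt n\to\infty$, the posterior of $\theta$ does not contract uniformly at the root-$n$ rate.*

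**Remark 4.3** (Discussion of Assumption 4.1). Condition (i) holds for every finitely exchangeable prior. It also holds for priors on functions on $[0,1)$ that are invariant under exchanging the two halves of any dyadic interval. For these, take the left endpoints of the quarters of $M$ disjoint dyadic intervals.

Condition (ii) says that roughness costs a bounded amount of log prior probability per parameter. The constant $c$ deteriorates exponentially in $K/\gamma$, so this theorem does not cover arbitrary complexity penalties.

The order $M/n$ is sharp. Independent uniform priors satisfy the assumption with $\gamma=1/6$ and $K=2$. Their bias is at most $\sum_x\mu(x)\,\mathbb E(c_x+2)^{-1}\le4M/n$, where $c_x$ is the number of observations at $x$.

## 5 Concluding discussions

In this categorical model, the advantage of BDMI's point estimator over imputation cannot be removed by choosing a better regression prior. Under the robustness requirement (1), near-optimal prediction ends at $n^{1/2+o(1)}$ informative levels. Beyond $n^{4/5+o(1)}$ levels, the whole gain from the unlabeled data can be lost.

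Three questions remain open.

- We do not know the exact exponent at which efficiency becomes impossible. It lies in $[1/2,4/5]$.
- We do not know whether Theorem 4.1 holds under a second moment bound at a single sample size.
- Neither theorem covers every asymmetric prior on a known finite set of levels.

All our conclusions concern worst cases that may change with $n$. They also leave open the use of priors that depend on the covariate distribution.

# Supplement

## S1 Proofs of the main results

### S1.1 Preliminaries

Call an intensity *admissible* if $1.25n\le|\Lambda|\le3.5n$. Call an event *negligible* if its probability is $O(n^{-20})$. The next two lemmas are proved in Section S2.

**Lemma S1.1** (Change of measure). *Suppose $\widehat\theta_{\rm imp}$ is $V$-robust on all distributions in the pooled model. For every admissible $\Lambda$,*
$$
\mathbb E_{D\sim\mathrm{Poi}(\Lambda)}\exp\{e(\Lambda,D)^2/(CVn)\}\le4 .
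$$
*Consequently, for every law $Q$ on data sets,*
$$
\mathbb E_{D\sim Q}\,e(\Lambda,D)^2\le CVn\,[\mathrm{KL}\{Q\,\|\,\mathrm{Poi}(\Lambda)\}+\log4].
$$

**Lemma S1.2** (A shifted Poisson variable). *For an integer $b\ge0$ and $\nu\ge0$, the divergence $\mathrm{KL}\{b+\mathrm{Poi}(\nu)\,\|\,\mathrm{Poi}(b+\nu)\}$ is at most $b$. If $\nu>0$, it is also at most $2b^2/\nu^2$.*

### S1.2 Proof of Proposition 3.1

Let $V=n^{o(1)}$ be the robustness constant, and take $n$ large. Exchanging the two labels preserves all the hypotheses, so it suffices to treat $y_x=1$. By Bernstein's inequality, outside an event of probability $O(e^{-\sqrt n})$,
$$
\Big|\sum_{x:y_x=y}\lambda_x-\tfrac12M_0\mathbb E\lambda_1\Big|\le n^{0.9}\qquad(y=0,1). \tag{S.1}
$$
Under (S.1), the informative levels carry intensity at most $0.35n$ for each label, and $4n/3\le|\Lambda_t|\le2.1n$.

**Step 1: The event $m(0)<1/16$ is negligible.** If (S.1) holds and $\widehat m_{D_0}(0)<1/8$, then
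$$
e(\Lambda_t,D_0)\ge0.66n-n/6-0.35n>n/10 .
$$
Lemma S1.1 therefore gives $\mathbb P\{\widehat m_{D_0}(0)<1/8\}=O(e^{-\sqrt n})$.

Let $j:=\lceil20\log_2n\rceil$. The number $a_0$ of ones at level $0$ is Poisson with mean between $0.66n$ and $0.68n$. Thus $\mathbb P(a_0<n/2)\le e^{-cn}$. When $a_0\ge n/2$, let $D'$ be $D_0$ with $j$ of these ones removed. For $i\ge n/2-j$ we have $\mathbb P(a_0=i+j)\le2^j\,\mathbb P(a_0=i)$. Hence
$$
\mathbb P\{a_0\ge n/2,\ \widehat m_{D'}(0)<1/8\}\le2^j\,\mathbb P\{\widehat m_{D_0}(0)<1/8\},
$$
and this event is negligible.

The posterior given $D_0$ is the posterior given $D'$ reweighted by $m(0)^j$. If $\widehat m_{D'}(0)\ge1/8$, Jensen's inequality gives
$$
\Pi\{m(0)<1/16\mid D_0\}\le\frac{16^{-j}}{\widehat m_{D'}(0)^j}\le2^{-j}\le n^{-20}.
$$

**Step 2: $\Lambda^*$ is admissible outside a negligible event.** Given $(\Lambda_t,D_0,G)$, the variables $m(x)$, $x\in S$, are independent, with laws proportional to $u^{a_x}G(du)$. If $a_x\ge1$, then
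$$
\mathbb E\{1/m(x)\mid\Lambda_t,D_0,G\}\le\frac{\int u^{a_x-1}G(du)}{\int u^{a_x}G(du)}\le\frac1{m(0)},
$$
because $u$ and $u^{a_x-1}$ have nonnegative covariance under $G$.

The time of the third mark can be written as $T\Gamma_x/m(x)$. Here the $\Gamma_x$ are i.i.d. $\mathrm{Gamma}(3,1)$ and independent of $(\Lambda_t,D_0,G,m)$. Let $\mathcal C_x$ be the event that sampling at $x$ is stopped by the time limit. On $\{m(0)\ge1/16\}$, Markov's inequality gives
$$
\mathbb E(\tau_x\mid\Lambda_t,D_0,G)\le48T,\qquad
\mathbb P(\mathcal C_x\mid\Lambda_t,D_0,G)\le\frac{48T\log^2n}n. \tag{S.2}
$$
On that event the $\tau_x$ are conditionally independent and bounded by $n/\log^2n$, and their sum has conditional mean at most $0.48n$. By the Chernoff bound, their sum exceeds $n$ with conditional probability at most $\exp(-c\log^2n)$.

Since $s\kappa=o(n)$, the event $\sum_{x\in S}(a_x+3)>n/10$ is also negligible. Thus $4n/3\le|\Lambda^*|\le3.2n$ outside a negligible event.

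**Step 3: The enlarged data are close to Poisson.** Let
$$
\mathcal U:=\big(\Lambda_t,\ (a_x,m(x),\tau_x,J_x)_{x\in S}\big).
$$
This determines $\Lambda^*$. Given $\mathcal U$, the unmarked new ones and the new zeros at $x\in S$ are independent Poisson counts, with means $qm(x)\tau_x$ and $\{1-m(x)\}\tau_x$. This holds because $\tau_x$ depends only on the marked process. These counts are also conditionally independent across levels and of $D_{\rm out}$, the part of $D_0$ outside $S$. Writing $I$ for mutual information, we obtain
$$
\mathcal K:=\mathbb E\,\mathrm{KL}\{\mathrm{Law}(D_1\mid\mathcal U)\,\|\,\mathrm{Poi}(\Lambda^*)\}
=I(D_{\rm out};\mathcal U\mid\Lambda_t)+\mathbb E\sum_{x\in S}d_x. \tag{S.3}
$$
Here $d_x$ is the divergence in Lemma S1.2 with $b=a_x+J_x$ and $\nu=qm(x)\tau_x$.

If $a_x=0$, then $d_x=0$. Otherwise, Lemma S1.2 gives
$$
d_x\le\frac{2(a_x+3)^2}{(qT\Gamma_x)^2}+(a_x+3)\mathbf 1(\mathcal C_x).
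$$
Now $\mathbb E\Gamma_x^{-2}=1/2$ and $\mathbb E(a_x+3)^2\le C\kappa^2$. Together with (S.2) and Step 1, this yields
$$
\mathbb E\sum_{x\in S}d_x\le C\big(s\kappa^2/T^2+\kappa\log^2n\big).
$$

For the information term, let $H$ consist of the two counts at level $0$ and the numbers $N_{y,a}$, for $y\in\{0,1\}$ and $a\ge1$. Here $N_{y,a}$ counts the informative levels outside $S$ that have exactly $a$ observations, all with label $y$.

Given $\Lambda_t$, the counts $a_S$ are independent of $D_{\rm out}$. By (3), the posterior of $m_S$ depends on $D_{\rm out}$ only through $H$. The variables $(\tau_x,J_x)$ are then generated from $(a_S,m_S)$ and independent randomness. Therefore
$$
I(D_{\rm out};\mathcal U\mid\Lambda_t)=I(D_{\rm out};m_S\mid\Lambda_t,a_S)\le\mathrm{Ent}(H),
$$
where $\mathrm{Ent}$ denotes Shannon entropy.

A nonnegative integer variable with mean $v$ has entropy at most $\log(1+v)+v\log(1+1/v)$, which is at most $2\sqrt v$. Each count at level $0$, and each $N_{y,a}$ with $a\le4\kappa$, thus contributes at most $C\log n$. For $a>4\kappa$, the Poisson Chernoff bound gives $\mathbb EN_{y,a}\le ne^{-a/3}$, so these coordinates contribute $o(1)$ in total. Hence $\mathrm{Ent}(H)\le C\kappa\log n$, and
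$$
\mathcal K\le C\big(s^3\kappa^2/n^2+\kappa\log^2n\big)=:\overline{\mathcal K}.
$$

Apply Lemma S1.1 conditionally on $\mathcal U$, and separately conditionally on $\Lambda_t$. Inadmissible intensities contribute $o(1)$ to the first moments. Indeed $|e(\Lambda,D)|\le|\Lambda|$, both total masses have second moment $O(n^4)$, and inadmissibility is negligible. We conclude that
$$
|\mathbb E\,e(\Lambda^*,D_1)|+|\mathbb E\,e(\Lambda_t,D_0)|\le C(Vn\overline{\mathcal K})^{1/2}. \tag{S.4}
$$

**Step 4: Comparing the two errors.** Let $\mathcal F$ be generated by $\Lambda_t$, $D_0$, and all observed times, labels and marks. As a function of $m$, the likelihood of the stopped record is proportional to the Bernoulli likelihood of its labels. Thus the law of $m$ given $\mathcal F$ is $\Pi(\cdot\mid D_1)$. In particular,
$$
\mathbb E\{\widehat m_{D_1}(x)\mid\Lambda_t,D_0\}=\widehat m_{D_0}(x)\quad\text{for every }x. \tag{S.5}
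$$
Levels outside $S$ therefore contribute equally to the two expectations in (S.4).

Fix $x\in S$, and abbreviate $m=m(x)$ and $\widehat m=\widehat m_{D_1}(x)$. By (6), the contribution of $x$ to $e(\Lambda^*,D_1)$ has conditional mean, given $\mathcal F$,
$$
(a_x+J_x)(1-\widehat m)-\frac{\tau_x}T\widehat m(1-\widehat m).
$$
Optional stopping for the marked process, conditionally on $m$, gives
$$
\mathbb E\{J_x(1-\widehat m)\}=\mathbb E\{J_x(1-m)\}=\mathbb E\{\tau_xm(1-m)\}/T.
$$
Also $\mathbb E\{m(1-m)\mid\mathcal F\}=\widehat m(1-\widehat m)-\mathrm{Var}(m\mid\mathcal F)$. Using (S.5), the expected contribution of $x$ is therefore
$$
\mathbb E[a_x\{1-\widehat m_{D_0}(x)\}]-\mathbb E\{\tau_x\mathrm{Var}(m\mid\mathcal F)\}/T.
$$
When $\tau_x>0$, estimate $m$ by the number of unmarked new ones divided by $q\tau_x$. This estimate is $\mathcal F$-measurable, and its mean squared error given $(m,\tau_x)$ is $m/(q\tau_x)$. Hence $\mathbb E\{\tau_x\mathrm{Var}(m\mid\mathcal F)\}\le1/q\le2$. Summing over $S$ gives
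$$
\mathbb E\,e(\Lambda^*,D_1)-\mathbb E\,e(\Lambda_t,D_0)
=\mathbb E\sum_{x\in S}(a_x-w_1\lambda_x)\{1-\widehat m_{D_0}(x)\}+O(s/T). \tag{S.6}
$$

**Step 5: Integrating the response.** Let $\phi(\ell)$ be the expectation of $\widehat m_{D_0}(x)$ when the data at $x$ are replaced by an independent $\mathrm{Poi}(\ell)$ number of ones. By symmetry, $\phi$ does not depend on $x$. Adding a one at $x$ cannot decrease the posterior mean there, so $\phi$ is nondecreasing.

For $a\sim\mathrm{Poi}(\ell)$ and bounded $f$, we have $\mathbb E\{(a-\ell)f(a)\}=\ell\,\partial_\ell\mathbb Ef(a)$. Integrating against the density of $\lambda_x$, the first term on the right of (S.6) equals
$$
-\frac s2\cdot\frac{\phi(w_1\kappa)-\phi(w_1/n)}{\log(n\kappa)}.
$$
Moreover, $\phi(w_1/n)-\phi(0)\le2/n$. Combining these facts with (S.4) yields
$$
\phi(w_1\kappa)-\phi(0)\le C\log n\left[\left\{V\Big(\frac{s\kappa^2}n+\frac{n\kappa\log^2n}{s^2}\Big)\right\}^{1/2}+\frac sn\right].
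$$
The right side tends to zero by (4). When $y_x=1$, the difference $\widehat m_{D_0}(x)-\widehat m_{D_0^{-x}}(x)$ is nonnegative. Its conditional mean is $\phi(w_1\lambda_x)-\phi(0)\le\phi(w_1\kappa)-\phi(0)$. ∎

### S1.3 Proof of Theorem 4.1

By Lemma 3.1, we may work in the pooled model. The prediction $\widehat m_{D_0^{-x}}(x)$ lies in $[0,1]$ and is independent of $(\lambda_x,y_x)$, and $y_x$ is a fair bit. Proposition 3.1 therefore gives
$$
\mathbb E\{|y_x-\widehat m_{D_0}(x)|\mid\lambda_x\}=\tfrac12+o(1), \tag{S.7}
$$
uniformly in $t$, $x$ and $\lambda_x$.

**(a)** Fix $0<\rho<\min\{2\beta-1,1/5,1-\beta\}$. Choose $\zeta<\beta$ satisfying (4), and take $M_0=M$ and $t=0$. Then (5) holds for large $n$. By (S.7) and Jensen's inequality,
$$
\mathbb E\sum_{x=1}^M\lambda_x\{y_x-\widehat m_{D_0}(x)\}^2\ge\frac{M\,\mathbb E\lambda_1}5\ge\frac{cM\kappa}{\log n}.
$$
Outside a negligible event, $|\Lambda_0|\le2.1n$ and the size of $D_0$ lies in $[n,4n]$. Conditioning on $\Lambda_0$ and on that size, the left side is at most $2.1n\max_k\sup_PR(k,P)+o(1)$. Since $\rho$ may be arbitrarily close to its upper limit, (a) follows.

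**(b)** Fix $\rho\in(1-\beta,1/5)$ and any $\zeta$ satisfying (4). Take $M_0:=\lfloor2n/(3\mathbb E\lambda_1)\rfloor$, which is of order $n^{1-\rho}\log n$. Then (5) holds for large $n$, and $M_0\mathbb E\lambda_1=2n/3+o(n)$.

Draw $t$ independently with density $\pi(t)\propto(1-\sqrt n\,t^2)^2$ on $[-n^{-1/4},n^{-1/4}]$. This density vanishes at the endpoints and has Fisher information $O(\sqrt n)$. Let $p_t$ be the probability mass function of $\mathrm{Poi}(\Lambda_t)$. With the data held fixed,
$$
\partial_te(\Lambda_t,D_0)=\tfrac23n+\sum_{x=1}^{M_0}\lambda_x|y_x-\widehat m_{D_0}(x)|.
$$
By (S.7), its expectation is $n+o(n)$. The score $\mathcal S:=\partial_t\log\{\pi(t)p_t(D_0)\}$ satisfies
$$
\mathbb E\mathcal S^2=O(\sqrt n)+\mathbb E\sum_{x,y}\Lambda_0(x,y)/w_y=2n+o(n).
$$
Integration by parts in $t$ gives $\mathbb E\,\partial_te=-\mathbb E(e\,\mathcal S)$. The Cauchy–Schwarz inequality then gives
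$$
\mathbb E\,e(\Lambda_t,D_0)^2\ge n/2-o(n). \tag{S.8}
$$

Outside a negligible event, (S.1) holds and the sample size $k$ is within $n^{0.9}$ of $|\Lambda_t|$. On this event, both $k$ and $|\Lambda_t|$ equal $2n+o(n)$. The population $P=\Lambda_t/|\Lambda_t|$ then has $\theta_0=1/2+o(1)$ and $\sigma^2(P)=1/6+o(1)$, and
$$
e(\Lambda_t,D_0)^2=\{2n+o(n)\}\,k(\widehat\theta_{\rm imp}-\theta_0)^2.
$$
Condition on $(\Lambda_t,k)$ in (S.8). At least one such pair $(P,k)$ has normalized risk at least $1/4-o(1)$. Lemma 3.1 transfers it to $\mathcal P_M$. ∎

### S1.4 Proof of Theorem 4.2

The proof uses outcome-dependent sampling, as in Prentice and Pyke (1979). It also uses the exchangeability of the generating parameter with posterior draws, known as the Nishimori identity (Nishimori, 2001).

**Step 1: An exact identity.** Let $\Gamma(x,y)\ge0$ be weights on the $4M$ points. Write $p_m(1\mid x)=m(x)$ and $p_m(0\mid x)=1-m(x)$, and set
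$$
L(m):=\sum_{x,y}\Gamma(x,y)p_m(y\mid x),\qquad P_m(x,y):=\Gamma(x,y)p_m(y\mid x)/L(m).
$$
Draw $m^1$ from $\widetilde\Pi(dm)\propto L(m)^n\Pi(dm)$. Then draw $n$ observations $D$ from $P_{m^1}$. The joint law is proportional to $\Pi(dm^1)\prod_i\Gamma(X_i,Y_i)p_{m^1}(Y_i\mid X_i)$. Hence the law of $m^1$ given $D$ is exactly $\Pi(\cdot\mid D)$.

Let $m^2,m^3$ be further independent posterior draws, so that $(m^1,m^2,m^3)$ is exchangeable. Define
$$
\mathcal E_{12}:=\sum_x\big[\Gamma(x,1)m^1(x)\{1-m^2(x)\}-\Gamma(x,0)\{1-m^1(x)\}m^2(x)\big].
$$
This equals $L(m^1)(\theta_0-\theta)$ for the population $P_{m^1}$ and the posterior draw $m^2$. Put $h_x:=\Gamma(x,1)-\Gamma(x,0)$ and $A(m):=\sum_xh_xm(x)\{1-m(x)\}$. Direct expansion gives
$$
\mathcal E_{12}+\mathcal E_{21}=A(m^1)+A(m^2)+\sum_xh_x\{m^1(x)-m^2(x)\}^2. \tag{S.9}
$$

**Step 2: Two designs with the same $\widetilde\Pi$.** Set
$$
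h:=\frac{4K+10}\gamma,\qquad c_0:=\frac{\gamma^2e^{-2h-1}}{64},\qquad \varepsilon:=\frac{c_0}{100},\qquad r:=\frac n{3M}.
$$
Take the theorem's constant small enough that $r\ge\max\{h^2,12(2h+1)/\varepsilon^2\}$. For every $j$, choose the pair $(\Gamma(x,1),\Gamma(x,0))$ as follows.

| Design | $x_{j1}$ | $x_{j2}$ | $x_{j3}$ | $x_{j4}$ |
|---|---|---|---|---|
| I | $(2r+h,\,2r)$ | $(r,\,r+h)$ | $(1,\,0)$ | $(0,0)$ |
| II | $(r+h,\,r)$ | $(r,\,r+h)$ | $(r+1,\,r)$ | $(0,0)$ |

The two designs have the same $h_x$, and hence the same $A$. They also have the same
$$
L(m)=n+\sum_j\{h(1+m_{j1}-m_{j2})+m_{j3}\}\in[n,2n],
$$
and hence the same $\widetilde\Pi$.

Call a point *heavy* if both of its weights are at least $r$. Under $P_m$, a heavy point has probability at least $r/(2n)$, and its regression value is within $h/r$ of $m(x)$. Let $a_x$ be the number of ones among its $c_x$ observations. The estimate $a_x/(c_x+1)$ of $m^1(x)$ has mean squared error at most $4/r+2h^2/r^2\le6/r$. The posterior mean does at least as well, so $\mathbb E\{m^1(x)-m^2(x)\}^2\le12/r$. In either design, it follows that
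$$
\mathbb E\sum_{x\text{ heavy}}|h_x|\{m^1(x)-m^2(x)\}^2\le\varepsilon^2M. \tag{S.10}
$$

**Step 3: Uncertainty remains in design I.** Let $\Delta:=\sum_j(m_{j1}-m_{j2})$. Assumption 4.1 gives $\Pi(\Delta\ge\gamma M)\ge2^{-M}e^{-KM}$. Every value of $L$ on this event exceeds every value of $L$ on $\{\Delta\le\gamma M/2\}$ by at least $(h\gamma/2-1)M$. The derivative of $n\log L$ with respect to $L$ lies in $[1/2,1]$. Therefore
$$
\widetilde\Pi(\Delta\le\gamma M/2)\le\exp\{(K+1)M-(h\gamma/4-1/2)M\}=e^{-M}\le\tfrac12.
$$
By the Cauchy–Schwarz inequality, $\mathbb E_{\widetilde\Pi}\sum_j(m_{j1}-m_{j2})^2\ge\gamma^2M/8$.

Exchanging the two pairs in one block preserves $\Pi$ and changes $n\log L$ by at most $2h+1$. Hence
$$
\mathbb E_{\widetilde\Pi}\sum_j(m_{j3}-m_{j4})^2\ge e^{-2h-1}\gamma^2M/8=8c_0M.
$$
In design I, given $m^1$, neither $x_{j3}$ nor $x_{j4}$ is observed with probability at least $(1-1/n)^n\ge1/4$. For such data the posterior is invariant under exchanging $m_{j3}$ and $m_{j4}$, since the two symmetries of Assumption 4.1(i) generate this exchange. It follows that $\mathrm{Var}(m_{j3}\mid D)\ge\frac14\mathbb E\{(m_{j3}-m_{j4})^2\mid D\}$. Consequently,
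$$
\mathbb E_{\rm I}B\ge c_0M,\qquad\text{where }B:=\sum_j(m^1_{j3}-m^2_{j3})^2\in[0,M]. \tag{S.11}
$$

**Step 4: The two conclusions.** Take expectations in (S.9) under both designs and subtract. The terms in $A$ cancel, so (S.10) and (S.11) give
$$
2\mathbb E_{\rm I}\mathcal E_{12}-2\mathbb E_{\rm II}\mathcal E_{12}\ge(c_0-2\varepsilon^2)M\ge c_0M/2.
$$
Each $|\mathbb E\mathcal E_{12}|$ is at most $2n$ times the worst-case absolute bias. That bias is therefore at least $c_0M/(16n)$.

Next, suppose that $\mathbb P(|\mathcal E_{12}|>\varepsilon M)\le\varepsilon$ in both designs. In design II, (S.9), (S.10) and Markov's inequality give $|A(m^i)+A(m^{i'})|\le3\varepsilon M$ except with probability $3\varepsilon$, for each pair $i\ne i'$. Combining the three pairs gives $|A(m^1)|\le4.5\varepsilon M$ except with probability $9\varepsilon$.

This is a statement about $\widetilde\Pi$, so it also holds for $m^1$ and $m^2$ in design I. There, (S.9) and (S.10) give $B\le12\varepsilon M$ except with probability $21\varepsilon$. Hence $\mathbb E_{\rm I}B\le33\vareps{}ilon M<c_0M$, contradicting (S.11).

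So $\mathbb P(|\mathcal E_{12}|>\varepsilon M)>\varepsilon$ in one of the designs. Conditioning on $m^1$ and using $L\le2n$ gives a distribution $P$ with
$$
\mathbb E_P\,\Pi\{|\theta-\theta_0|>\varepsilon M/(2n)\mid D\}>\varepsilon. \qquad ∎
$$

### S1.5 Proof of Proposition 2.1

The calculations for (i) hold for all $k\in[n/3,4n]$, so they also apply to the folds. Let $a_x$ and $b_x$ count the ones and zeros at $x$. Put $c_x:=a_x+b_x$, and let $\widehat\alpha$ be the posterior mean of $\alpha$. Then $\widehat m_D(x)=(a_x+\widehat\alpha)/(c_x+1)$. The posterior density of $\alpha$ is
$$
f(\alpha)\propto\prod_x\ \prod_{0\le i<a_x}(\alpha+i)\prod_{0\le i<b_x}(1-\alpha+i).
$$

A residual level is repeated with probability at most $k^2e^{-n}$. The observed residual levels have total mass at most $ke^{-n}$. Neither affects the stated bounds, including (1) once $V\ge8$. Pool the residual levels into one cell, indexed by $0$, on which the prediction is $\widehat\alpha$.

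Consider the identity $\int\{\alpha(1-\alpha)f(\alpha)\}'d\alpha=0$. Each residual singleton contributes $Y-\widehat\alpha$ to it, and each informative level contributes at most $2+\log k$ in absolute value. Thus $|a_0-c_0\widehat\alpha|\le1+M(2+\log k)$. On each of the at most $M+1$ cells we therefore have
$$
\widehat m_D(x)-m_0(x)=\frac{\xi_x+r_x}{c_x+1},\qquad \xi_x:=a_x-c_xm_0(x), \tag{S.12}
$$
with $|r_0|\le CM\log n$ and $|r_x|\le1$ otherwise. Also $|r_x|/(c_x+1)\le2$.

Given the covariates, the $\xi_x$ are independent and centered, with variances $c_xm_0(x)\{1-m_0(x)\}$. The binomial counts satisfy
$$
\mathbb E\frac{\mu(x)}{c_x+1}\le\frac1k,\qquad \mathbb E\frac{\mu(x)^2}{(c_x+1)^2}\le\frac2{k^2}.
$$
Squaring (S.12) and summing with weights $\mu(x)$ gives $R(k,P)\le C\delta_n$. In $\widehat\theta_{\rm imp}-\theta_0$, the terms in $\xi_x$ have total variance at most $\sigma^2(P)/k$. The terms in $r_x$ have total $L_2$ norm at most $C\delta_n$. This proves the risk bound in (i).

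For robustness, let $\mathcal B$ be the set of cells with $c_x<k\mu(x)/2$. The Chernoff bound and a union bound over sets of cells give $\mathbb P\{\mu(\mathcal B)>u\}\le2^{M+1}e^{-ku/8}$. These cells contribute at most $\mu(\mathcal B)\le1$ to the error. On the other cells, $\mu(x)/(c_x+1)\le2/k$. Their terms in $r_x$ sum to at most $C\delta_n$, and Hoeffding's inequality applies conditionally to their terms in $\xi_x$. The error is thus at most $C\delta_n$ plus a variable of sub-Gaussian norm at most $C/\sqrt k$. This completes (i).

For (ii), let $\mathbb P_j$ denote the empirical average over fold $j$. Then
$$
\widehat\theta_{\rm CF}-\theta_0=\sum_j\frac{k_j}k(\mathbb P_j-P)\{Y-\widehat m_{-j}(X)\}.
$$
Conditional Hoeffding bounds and convexity give $C$-robustness at every $P$. The right side differs from $k^{-1}\sum_i\{Y_i-m_0(X_i)\}$ by a term of $L_2$ norm at most $C\sqrt{\delta_n/k}$, by the prediction bound above. Finally, $\mathbb E\widehat b_j^2\le C\delta_n$, which gives the prediction bound for $\widehat m_{\rm CF}$. ∎

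## S2 Proofs of the remaining results

### S2.1 Proof of Lemma 3.1

We use two classical theorems.

- Every finite coloring of the $r$-element subsets of an infinite set has an infinite subset whose $r$-element subsets all have one color (Ramsey, 1930).
- An infinite sequence of $[0,1]$-valued variables is conditionally i.i.d. if its finite increasing subsequences of equal length have equal laws (Kallenberg, 2005, Theorem 1.1).

Choose $\eta>0$ and an infinite set $I$ of levels on which $\int m(x)\{1-m(x)\}d\Pi\ge\eta$. For each $r$, partition the compact space of laws on $[0,1]^r$ into finitely many sets of Prokhorov diameter at most $1/r$. Color each increasing $r$-tuple in $I$ by the set containing its prior law, and let $I_r\subset I$ be infinite and monochromatic.

Let $\Pi^{(r)}$ be the law of $(m(x))_{x\in I_r}$, listed in increasing order. Along a subsequence, $\Pi^{(r)}$ converges weakly to some $\Pi^*$. Any two increasing tuples of the same fixed length extend to $r$-tuples when $r$ is large. They therefore have the same law under $\Pi^*$.

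Hence, under $\Pi^*$, the coordinates are i.i.d. from a random measure $G\sim W$. Since $\int m(1)\{1-m(1)\}d\Pi^*\ge\eta$, the event $G((0,1))>0$ has positive probability. All marginal likelihoods under $\Pi^*$, and under (3), are consequently positive.

Given $P$, split level $0$ into $J\ge e^n$ equally likely levels with the same regression value. Call the result $P^{(J)}$. It belongs to $\mathcal P_M$ and has the same $\theta_0$ and $\sigma^2$ as $P$.

Except with probability $k^2/J$, none of the new levels is repeated. The likelihood of $G$ is then that of the pooled model. The predictions under $\Pi^*$ agree with the pooled ones, except on levels of total mass at most $k/J$. This gives the required convergence for $(\Pi^*,P^{(J)})$ as $J\to\infty$.

For fixed $J$, relabel $P^{(J)}$ along $I_r$. There are finitely many possible data sets of size at most $4n$. Each posterior mean is a ratio of prior moments whose limiting denominator is positive. These means therefore converge to those under $\Pi^*$. A diagonal choice of $r$ and $J$ completes the proof. ∎

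### S2.2 Proof of Lemma S1.1

The sample size $k$ lies outside $[n,4n]$ with probability at most $2e^{-cn}$. We always have $e^2\le13n^2$. For $k\in[n,4n]$ we have $e^2\le13nk(\widehat\theta_{\rm imp}-\theta_0)^2$. Condition on $k$ and apply (1). For $C\ge\max(13,13/c)$,
$$
\mathbb E\exp\{e^2/(CVn)\}\le2+2\exp\{-cn+13n/(CV)\}\le4.
$$
The second assertion follows from the variational inequality $\mathbb E_Qf\le\mathrm{KL}(Q\|Q_0)+\log\mathbb E_{Q_0}\exp(f)$. ∎

### S2.3 Proof of Lemma S1.2

The case $b=0$ is immediate, so let $b\ge1$. Adding an independent $\mathrm{Poi}(\nu)$ variable cannot increase divergence. The divergence is thus at most $\mathrm{KL}\{\delta_b\|\mathrm{Poi}(b)\}=b-b\log b+\log b!\le b$.

Now let $\nu>0$ and $U\sim\mathrm{Poi}(\nu)$. Direct calculation shows that the divergence equals
$$
\sum_{j=1}^b\mathbb E\log(U+j)-\int_0^b\log(\nu+z)\,dz.
$$
The second and third central moments of $U$ both equal $\nu$. The inequality $\log(1+z)\le z-z^2/2+z^3/3$ therefore gives
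$$
\mathbb E\log(U+j)\le\log(\nu+j)-\frac{\nu}{2(\nu+b)^2}+\frac1{3\nu^2}.
$$
By concavity and the trapezoidal rule,
$$
\sum_{j=1}^b\log(\nu+j)-\int_0^b\log(\nu+z)\,dz\le\tfrac12\log(1+b/\nu)\le\frac b{2\nu}.
$$
The divergence is consequently at most
$$
\frac b{2\nu}\{1-(1+b/\nu)^{-2}\}+\frac b{3\nu^2}\le\frac{2b^2}{\nu^2}. \qquad ∎
$$
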